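# Smart Predict-then-Optimize with Dependent Data: Fast Risk Bounds and Linear Calibration of Autoregression

Claude

*Autonomous unpublished manuscript*

## Abstract

In the predict-then-optimize framework, a cost forecast is judged by its decision error, the SPO loss, and is often trained with the convex SPO+ surrogate. For stationary $\beta$-mixing data and a polyhedral feasible region, Liu, Xu, He and Fang bounded the excess SPO risk of the empirical SPO+ minimizer by $O(m^{-1/4})$, where $m$ is the sample size $n$ deflated by a mixing time. We prove that for Gaussian autoregression the rate is $O(1/n)$. This rate is optimal, and the mixing time enters only through a burn-in condition. It holds for every polytope, and for every convex body when the coefficient matrix has full row rank. The proof rests on two new inequalities: a dimension-free Bernstein inequality for the SPO+ loss, and a linear calibration inequality whose constant does not depend on the feasible region. The first also improves the rate $m^{-1/4}$ for general conditionally Gaussian mixing processes, over every bounded class with a finite uniform entropy integral.

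## 1 Introduction

Many decision problems require solving a linear optimization problem before its cost vector is known. Elmachtoub and Grigas [2] measured a forecast by the regret of the resulting decision, the SPO loss, and introduced the convex surrogate SPO+. For independent data, Liu and Grigas [3] proved that the empirical SPO+ minimizer has excess SPO risk $O(n^{-1/4})$ on polytopes and $O(n^{-1/2})$ on strongly convex level sets. They asked whether the first rate can be improved. Liu, Xu, He and Fang [1] carried both bounds over to $\beta$-mixing data with Gaussian conditional laws, with the number $m$ of blocks in place of $n$.

Faster rates are known for other losses and independent data. Least squares attains $n^{-1/2}$, and does better under a margin condition [4]. The surrogate of Wan and Liu [5] attains $n^{-1/2}$ in general and $n^{-1}$ on strongly convex level sets, up to logarithms. For SPO+ itself, margin conditions have been used in active learning [6], and Xu et al. [7] give conditions for local quadratic growth of the population risk. Ziliaskopoulos et al. [8] show that the population regret on a polytope is asymptotically quadratic in the prediction error. For the square loss, Ziemann and coauthors [9, 10] showed that the mixing time can be confined to a burn-in condition. We know of no result of that kind for SPO+.

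The argument of [1] loses in three places: it does not use the variance of the loss, it takes a square root at each context separately, and it treats each block as one observation. Our contributions address these in turn.

- We bound the second moment of the excess SPO+ loss by a multiple of its mean, with no curvature assumption and no explicit dependence on the dimension (Theorem 1). This gives faster rates for general mixing processes, also under misspecification (Theorems 2 and 3), and answers the question of [3] for Gaussian costs.
- For Gaussian autoregression, we bound the excess SPO risk linearly by the excess SPO+ risk (Theorem 4).
- Our main result is the rate $1/n$ for the autoregressive estimator of [1], with no logarithm and no deflation (Theorem 5). No method has a better rate (Proposition 1).

The table compares excess SPO risks for well-specified models.

| Model | Feasible region | Rate in [1] | Rate here |
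|---|---|---|---|
| Gaussian autoregression | polytope | $m^{-1/4}$ | $n^{-1}$ |
| Gaussian autoregression, full row rank | any convex body | not covered | $n^{-1}$ |
| Parametric class, margin exponent $\alpha\ge0$ | polytope | $m^{-1/4}$ | $(\log m/m)^{\frac{1+\alpha}{2+\alpha}}$ |
| Entropy $s^{-\gamma}$, $0<\gamma<2$ | polytope | $m^{-1/4}$ | $m^{-1/(2+\gamma)}$ |
| Parametric class | strongly convex level set | $m^{-1/2}$ | $\log m/m$ |

Sections 2 and 3 set up the problem and the estimator. Section 4 states the bounds, Section 5 treats optimality, and Section 6 concludes. The proofs are in the appendices.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The letters $C$ and $c$ denote positive universal constants whose values may change. Classes of predictors are assumed pointwise separable, so that suprema are measurable.

## 2 Preliminaries and Problem Formulation

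### 2.1 The SPO Framework

The feasible region $S\subset\mathbb R^d$ is a convex body, that is, a compact convex set with nonempty interior. Its diameter is $D$. Fix any measurable oracle $w^*(y)\in\arg\min_{w\in S}y^\top w$. The two losses are

$$\ell_{\rm SPO}(\hat y,y)=y^\top\big(w^*(\hat y)-w^*(y)\big),\qquad \ell_{\rm SPO+}(\hat y,y)=\max_{w\in S}(y-2\hat y)^\top w+(2\hat y-y)^\top w^*(y).$$

We write $h(y)=\max_{w\in S}(-y^\top w)$. This function is convex and Lipschitz, and $\nabla h=-w^*$ almost everywhere.

### 2.2 Calibration

Let $y\sim\mathcal N(\mu,\Sigma)$ with $\Sigma\succ0$, and consider the prediction $\mu+\Delta$. Define

$$X=\ell_{\rm SPO+}(\mu+\Delta,y)-\ell_{\rm SPO+}(\mu,y),\qquad q(\mu,\Delta)=\mathbb EX,\qquad r(\mu,\Delta)=\mu^\top\big(w^*(\mu+\Delta)-w^*(\mu)\big).$$

Then $q\ge0$ and $r\ge0$ are the conditional excess SPO+ and SPO risks. A calibration inequality bounds $r$ in terms of $q$. On polytopes the best general inequality of this kind is quadratic [3].

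### 2.3 Stationary $\beta$-mixing Processes

Let $z_t=(x_t,y_t)$ be a stationary sequence of features and costs. Let $\beta(a)$ be the $\beta$-mixing coefficient between $(z_t)_{t\le0}$ and $(z_t)_{t\ge a}$. When $x_t$ consists of the previous $l$ costs, $\beta(a)$ is at most the coefficient of the cost sequence at lag $a-l$, which is the quantity used in [1].

We observe $z_1,\dots,z_n$ with $n=2ma$, and divide the sample into $2m$ consecutive blocks of length $a$.

### 2.4 Problem Formulation

**Assumption 1.** Given $x_t=x$, the cost $y_t$ has law $\mathcal N(f^*(x),\Sigma(x))$, where $\Sigma(x)\succ0$ is bounded.

Set $\nu=\sup_x\operatorname{diam}(\Sigma(x)^{1/2}S)$. Thus $\nu\le\sigma D$ when $\Sigma(x)\preceq\sigma^2I$. Under the stationary law, the excess SPO+ and SPO risks of a predictor $f$ are

$$\mathcal E_+(f)=\mathbb E\,q\big(f^*(x),f(x)-f^*(x)\big),\qquad \mathcal E(f)=\mathbb E\,r\big(f^*(x),f(x)-f^*(x)\big).$$

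The second is the quantity $R_{\rm SPO}(f)-R^*_{\rm SPO}$ of [1].

## 3 The Estimator

**Empirical SPO+ minimization.** Given a class $\mathcal H$, let $\hat f$ be any minimizer of $\frac1n\sum_{t}\ell_{\rm SPO+}(f(x_t),y_t)$ over $\mathcal H$.

**Autoregression with fixed memory.** The model of [1] takes $x_t=(y_{t-1},\dots,y_{t-l})\in\mathbb R^p$, with $p=ld$, and $f(x)=Mx$. We write $\hat M$ for a minimizer over all of $\mathbb R^{d\times p}$, with no constraint or penalty.

**Assumption 2.** The costs form a stable stationary autoregression $y_t=M^*x_t+\xi_t$, where $\xi_t\sim\mathcal N(0,\Sigma)$ is independent of the past and $\Sigma\succ0$.

Then $x_t\sim\mathcal N(0,G)$ with $G\succ0$. Let $\Gamma=M^*GM^{*\top}$ be the covariance of the conditional mean. When $M^*$ has full row rank, define

$$\kappa=\sqrt{\pi/2}\,\big(1+\sqrt{p+1}\big)\det\big(I+\Gamma^{-1}\Sigma\big)^{1/2}.$$

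Otherwise set $\kappa=\infty$. Finally, with $\bar h(\mu)=\mathbb Eh(\mu+\xi_t)$, define

$$Q(B)=2\,\mathbb E\big[(Bx)^\top\nabla^2\bar h(M^*x)\,Bx\big],\qquad \lambda=\min_{B\ne0}\frac{Q(B)}{\nu\,\mathbb E|\Sigma^{-1/2}Bx|^2}.$$

We always have $0<\lambda<1$ (Appendix C), so this is a definition and not a curvature assumption.

## 4 Generalization Bounds and Calibration Results

### 4.1 Generalization Bounds for Dependent Data

**Theorem 1 (Bernstein inequality for SPO+).** *Let $y\sim\mathcal N(\mu,\Sigma)$ with $\Sigma\succ0$, and let $\nu\ge\operatorname{diam}(\Sigma^{1/2}S)$. For all $\mu,\Delta\in\mathbb R^d$,*

$$\mathbb EX^2\le\big(13\nu+4D|\Delta|\big)\,\mathbb EX .$$

The risk $q(\mu,\cdot)$ can be arbitrarily flat, for instance when $\mu$ is far from every decision boundary. The theorem says that the fluctuations of the loss are then small as well.

Suppose now that $|f(x)-f^*(x)|\le b$ for all $f\in\mathcal H$ and all $x$, and put $V=13\nu+4Db$. Let $X_f(x,y)=\ell_{\rm SPO+}(f(x),y)-\ell_{\rm SPO+}(f^*(x),y)$. For independent stationary copies $\tilde z_j$ and independent random signs $\sigma_j$, define

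$$\mathfrak R_m(\epsilon)=\mathbb E\sup_{f\in\mathcal H:\ \mathcal E_+(f)\le\epsilon}\ \frac1m\sum_{j=1}^m\sigma_jX_f(\tilde z_j).$$

A positive function $\psi$ is *sub-root* if it is nondecreasing and $\psi(\epsilon)/\sqrt\epsilon$ is nonincreasing.

**Theorem 2 (Fast generalization bound).** *Let Assumption 1 and the bound $b$ hold. Let $\psi$ be sub-root with fixed point $\epsilon_m$, and suppose $\mathfrak R_m(\epsilon)\le\psi(\epsilon)$ for $\epsilon\ge\epsilon_m$. With probability at least $1-\delta-2m\beta(a)$,*

$$\mathcal E_+(\hat f)\le\Theta:=3\inf_{f\in\mathcal H}\mathcal E_+(f)+C\Big(\epsilon_m+\frac{V\log(4/\delta)}m\Big).$$

The proof in [1] assumes $f^*\in\mathcal H$ and a global bound $C'/\sqrt m$ on the Rademacher complexity of the SPO+ loss. This is the special case of constant $\psi$. Entropy bounds give more.

**Corollary 1.** *Suppose that, for every law $P$ of $x$, the class $\mathcal H$ is covered by $N(s)$ balls of radius $sb$ in $L^2(P)$, where $N$ is nonincreasing. Then $\epsilon_m$ can be taken as follows.*

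1. *If $\log N(s)\le k\log(K/s)$ on $(0,1]$, with $k\ge1$ and $K\ge e$, then $\epsilon_m=CVk\log(Km)/m$.*
2. *If $\log N(s)\le Ks^{-\gamma}$ with $0<\gamma<2$, then $\epsilon_m=C_{K,\gamma}Vm^{-2/(2+\gamma)}$.*
3. *If $\int_0^1\sqrt{\log N(s)}\,ds<\infty$, then $\epsilon_m=o(m^{-1/2})$.*

### 4.2 Calibration with Different Feasible Regions

**Polyhedral sets and strongly convex level sets.** For a polytope, let $\operatorname{gap}(\mu)$ be the smallest positive suboptimality of a vertex under the cost $\mu$, or $\infty$ if there is none. The margin condition of [4] with exponent $\alpha$ is

$$\mathbb P\big(\operatorname{gap}(f^*(x))\le t\big)\le Kt^\alpha\quad\text{for all }t>0.\tag{1}$$

For $\alpha=0$ and $K=1$ it always holds. For $\alpha>0$ we take the oracle to return vertices.

**Theorem 3.** *On the event of Theorem 2, the following bounds hold with a constant $K'$ independent of $m$, $\delta$ and $\mathcal H$.*

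1. *Let $S$ be a polytope. If $f^*$ and $\Sigma(x)^{-1}$ are bounded and (1) holds, then $\mathcal E(\hat f)\le K'\big(\Theta^{(1+\alpha)/(2+\alpha)}+\Theta\big)$.*
2. *Let $S$ be a sublevel set of a smooth, strongly convex function. If each $\Sigma(x)$ is a multiple of the identity and $\operatorname{tr}\Sigma(x)\le K|f^*(x)|^2$, then $\mathcal E(\hat f)\le K'\Theta$.*

The conditions on $f^*$ and $\Sigma$ come from the calibration theorems of [3], on which [1] also relies.

**Arbitrary convex sets.** For autoregression, the square root disappears if we calibrate after averaging over the features.

**Theorem 4 (Linear calibration).** *Let Assumption 2 hold, and let $M^*$ have full row rank. For every convex body $S$ and every $M\in\mathbb R^{d\times p}$,*

$$\mathcal E(M)\le\kappa\,\mathcal E_+(M).$$

**Theorem 5 (Main theorem).** *Let Assumption 2 hold. Let $\delta\in(0,1/2)$ and $\Lambda=dp+\log(1/\delta)$, and suppose that*

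$$m\ge\frac{C\Lambda\,(p+\log(n/\delta))}{\lambda},\qquad n\ge\frac{C\Lambda}{\lambda^3}.\tag{2}$$

*With probability at least $1-\delta-2m\beta(a)$, the empirical SPO+ risk has a minimizer, and every minimizer satisfies*

$$\mathcal E_+(\hat M)\le\frac{C\nu\Lambda}{n},\qquad \mathcal E(\hat M)\le C\nu\min\Big\{\frac{\kappa\Lambda}{n},\ \sqrt{\frac{\Lambda}{\lambda n}}\Big\}.\tag{3}$$

*If $S$ is a polytope, then on the same event $\mathcal E(\hat M)\le K\Lambda/n$ whatever the rank of $M^*$. Here $K$ depends only on $S$, $M^*$ and $\Sigma$.*

Stable Gaussian autoregressions mix geometrically [11]. A block length $a$ of order $\log(n/\delta)$ therefore gives $2m\beta(a)\le\delta$, and (2) then holds for all large $n$. Neither $a$ nor $m$ appears in (3).

## 5 Optimality and an Example

Both terms of the minimum in (3) have the right order in $n$.

**Proposition 1.** *Let $d=1$, $l=2$, $S=[-1,1]$ and $\Sigma=1$. Consider the two models $M^\pm=(\theta,\pm1/(4\sqrt n))$, and any method that maps the sample to a decision rule. Under one of the two models, with probability at least $c$, its excess SPO risk is at least $c/n$ if $\theta=1/2$, and at least $c/\sqrt n$ if $\theta=0$.*

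In these models $1/\lambda$ is bounded uniformly in $n$, and so is $\kappa$ when $\theta=1/2$.

For an example, take $l=1$ and $M^*=\rho I$ with $0<|\rho|<1$. Then $\det(I+\Gamma^{-1}\Sigma)=\rho^{-2d}$. After the burn-in, every convex body satisfies

$$\mathcal E(\hat M)\le\frac{C\nu\sqrt d\,\big(d^2+\log(1/\delta)\big)}{|\rho|^{d}\,n}.$$

As $|\rho|\to1$ the process mixes more slowly and the burn-in grows, but this bound improves.

## 6 Conclusions and Future Directions

For Gaussian autoregression, empirical SPO+ minimization attains the optimal decision rate $1/n$, and slow mixing affects only how soon that rate applies. For general mixing processes, the Bernstein inequality gives the SPO+ risk a localized rate on every convex body. Natural next questions are the sharp dependence of $\kappa$ and of the burn-in on $d$, and the extension to marginally stable systems.

## Appendix A. The Bernstein Inequality and the Generalization Bounds

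Define

$$A(y,u)=h(y+u)-h(y)+u^\top w^*(y)=(y+u)^\top\big(w^*(y)-w^*(y+u)\big).$$

The formula for $q$ in the next lemma is due to [2]; see also [3, Theorem 1].

**Lemma 1.**

1. *$A(y,\cdot)$ is convex, and $0\le A(y,u)\le D|u|$.*
2. *$r(\mu,\Delta)\le\min\{D|\Delta|,\ A(\mu,2\Delta)\}$.*
3. *Let $y=\mu+\xi$ and $F(z)=h(z+2\Delta)-h(z)$. Then*
$$X=F(\mu-\xi)-F(\mu+\xi)+A(y,2\Delta).$$
*Consequently $q(\mu,\Delta)=\mathbb EA(y,2\Delta)$. Moreover, $X$ is $2D$-Lipschitz in $\Delta$, so $|X|\le2D|\Delta|$.*

*Proof.* Part 1 follows from the convexity of $h$ and from $y^\top(w^*(y)-w^*(y+u))\le0$.

For part 2, let $v=w^*(\mu)$ and $w=w^*(\mu+\Delta)$, so that $(\mu+\Delta)^\top(v-w)\ge0$. This gives $r\le\Delta^\top(v-w)\le D|\Delta|$. It also gives

$$A(\mu,2\Delta)\ge(\mu+2\Delta)^\top(v-w)=2(\mu+\Delta)^\top(v-w)+r\ge r.$$

For part 3, the definition of the loss gives $X=F(\mu-\xi)+2\Delta^\top w^*(y)$, while $A(y,2\Delta)=F(y)+2\Delta^\top w^*(y)$. The formula for $q$ follows from the symmetry of $\xi$. The subgradients of $X$ in $\Delta$ lie in $2(S-S)$. ∎

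**Normalization.** Replacing $(y,\hat y,S)$ by $(\Sigma^{-1/2}y,\Sigma^{-1/2}\hat y,\Sigma^{1/2}S)$ leaves both losses unchanged, as well as the values of $A$ and $F$. It makes the noise covariance the identity and the diameter of the feasible region at most $\nu$.

**Proof of Theorem 1.** We first prove, in normalized coordinates, that

$$\operatorname{Var}F(y)\le\frac{4\nu}{\sqrt{2\pi}}\,q(\mu,\Delta).\tag{4}$$

The idea is to smooth at every scale. Gaussian smoothing at a single scale is a standard tool in nonsmooth optimization [12].

Let $g\sim\mathcal N(0,I)$, $h_s(z)=\mathbb Eh(z+\sqrt s\,g)$ and $u=2\Delta$. For a unit vector $v$, Gaussian integration by parts gives

$$v^\top\nabla^2h_s(z)\,v=s^{-1/2}\,\mathbb E\big[(v^\top g)\,v^\top\nabla h(z+\sqrt s\,g)\big].$$

The variable $v^\top\nabla h$ lies in an interval of length at most $\nu$. We may subtract the midpoint of that interval, because $v^\top g$ has mean zero. Hence

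$$0\preceq\nabla^2h_s\preceq L_sI,\qquad L_s=\frac{\nu}{2\sqrt s}\,\mathbb E|v^\top g|=\frac{\nu}{\sqrt{2\pi s}}.\tag{5}$$

Put $F_s(z)=h_s(z+u)-h_s(z)$. The standard inequality for a convex function with $L_s$-Lipschitz gradient gives

$$|\nabla F_s(z)|^2\le2L_s\big[h_s(z+u)-h_s(z)-u^\top\nabla h_s(z)\big]=2L_s\,\mathbb EA(z+\sqrt s\,g,u).$$

Let $W$ be a Brownian motion started at $\mu$. By Itô's formula, $F(W_1)-\mathbb EF(W_1)=\int_0^1\nabla F_{1-t}(W_t)^\top dW_t$. For every $s$, the variable $W_{1-s}+\sqrt s\,g$ has the law of $y$. Therefore

$$\operatorname{Var}F(y)=\int_0^1\mathbb E|\nabla F_s(W_{1-s})|^2\,ds\le2\,\mathbb EA(y,u)\int_0^1L_s\,ds,$$

which is (4).

Return to the original coordinates. The variables $F(\mu\pm\xi)$ have the same law, so their difference has second moment at most $4\operatorname{Var}F(y)$. By Lemma 1,

$$\mathbb EX^2\le8\operatorname{Var}F(y)+2\,\mathbb EA(y,2\Delta)^2\le\Big(\frac{32\nu}{\sqrt{2\pi}}+4D|\Delta|\Big)q(\mu,\Delta).$$

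Finally, $32/\sqrt{2\pi}<13$. ∎

We use three published results.

**Lemma 2** ([13, Lemma 4.1]). *The probability of an event determined by the $m$ odd blocks changes by at most $m\beta(a)$ when these blocks are replaced by independent copies. The same holds for the even blocks.*

**Lemma 3** ([14, Theorem 3.3], with $K=2$ and $T(g)=V\mathbb Eg$). *Let $\mathcal G$ be a class of functions with values in an interval of length at most $V$ and with $\mathbb Eg^2\le V\mathbb Eg$. Let $\psi$ be sub-root with fixed point $\epsilon_m$. Suppose that, for $\epsilon\ge\epsilon_m$, the Rademacher complexity of $\{g:\mathbb Eg\le\epsilon\}$ on $m$ independent points is at most $\psi(\epsilon)$. Then, with probability at least $1-2e^{-t}$, the empirical means $\hat{\mathbb E}g$ satisfy*

$$\mathbb Eg\le2\hat{\mathbb E}g+C(\epsilon_m+Vt/m),\qquad \hat{\mathbb E}g\le\tfrac32\mathbb Eg+C(\epsilon_m+Vt/m)\qquad\text{for all }g\in\mathcal G.$$

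**Lemma 4** ([15, Theorem 2.1], with Dudley's bound for $s\ge1$). *Let $\mathcal G$ be bounded by $V$, with $L^2$ covering numbers at radius $tV$ at most $N(t)$ under every law. Put $J(s)=\int_0^s\sqrt{1+\log N(t)}\,dt$. If $\mathbb Eg^2\le s^2V^2$ on $\mathcal G$, then its Rademacher complexity on $m$ independent points is at most*

$$CV\frac{J(s)}{\sqrt m}\Big(1+\frac{J(s)}{s^2\sqrt m}\Big).$$

**Proof of Theorem 2.** Let $g_f$ be the average of $X_f$ over a block. Then $|g_f|\le2Db\le V/2$ and $\mathbb Eg_f=\mathcal E_+(f)$. By Jensen's inequality, stationarity, and Theorem 1 applied conditionally on $x$,

$$\mathbb Eg_f^2\le\mathbb EX_f^2\le V\mathcal E_+(f).$$

A supremum of averages is at most the average of the suprema. So on $m$ independent blocks, the Rademacher complexity of $\{g_f:\mathcal E_+(f)\le\epsilon\}$ is at most $\mathfrak R_m(\epsilon)$.

Apply Lemma 3 with $t=\log(4/\delta)$ to the odd and to the even blocks, transfer both conclusions by Lemma 2, and average them. Write $\hat{\mathcal E}_+(f)=\frac1n\sum_iX_f(z_i)$ and $\Theta_0=C(\epsilon_m+Vt/m)$. With the stated probability, every $f\in\mathcal H$ satisfies

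$$\mathcal E_+(\hat f)\le2\hat{\mathcal E}_+(\hat f)+\Theta_0\le2\hat{\mathcal E}_+(f)+\Theta_0\le3\mathcal E_+(f)+3\Theta_0.\qquad∎$$

**Proof of Corollary 1.** Since $X_f$ is $2D$-Lipschitz in $f(x)$ and $4Db\le V$, the class $\{X_f\}$ satisfies the covering hypothesis of Lemma 4. If $\mathcal E_+(f)\le Vs^2$, then $\mathbb EX_f^2\le s^2V^2$ by Theorem 1.

Choose $s_m$ with $J(s_m)\le\sqrt m\,s_m^2$. By concavity, $J(s)\le\sqrt m\,s_ms$ for $s\ge s_m$. Lemma 4 then gives $\mathfrak R_m(Vs^2)\le CVs_ms$ for these $s$. Thus $\psi(\epsilon)=Cs_m\sqrt{V\epsilon}$, with $C\ge1$, is admissible, and $\epsilon_m=C^2Vs_m^2$.

In case 1, $J(s)\le Cs\sqrt{k\log(K/s)}$ on $(0,1]$. In case 2, $J(s)\le C_{K,\gamma}s^{1-\gamma/2}$ on $(0,1]$. Solving for $s_m$ gives the stated values. In case 3, $J(s)\to0$ as $s\to0$, so for each $\tau>0$ the choice $s_m=\tau m^{-1/4}$ is admissible for large $m$. ∎

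## Appendix B. Calibration Results

**Lemma 5** ([3, Theorems 2 and 3], Gaussian case).

1. *Let $S$ be a polytope of minimal width $d_S>0$. Suppose that the density of $\mathcal N(\mu,\Sigma)$ is at least $\alpha_0$ times that of $\mathcal N(\mu,\sigma_0^2I)$, and that $|\mu|\le\beta_0\sigma_0$. Then*
$$q\ge\frac{\alpha_0(1+2\sqrt3D/d_S)^{1-d}}{4\sqrt{2\pi}\,e^{3(1+\beta_0^2)/2}}\min\Big\{\frac{r^2}{D\max(1,\sigma_0)},\ r\Big\}.$$
2. *Let $S$ be a sublevel set, above the minimum, of a $\mu_0$-strongly convex and $L_0$-smooth function. If $\Sigma$ is a multiple of the identity and $\operatorname{tr}\Sigma\le K|\mu|^2$, then $q\ge(\mu_0/L_0)^{9/2}\,r/(4+4K)$.*

**Proof of Theorem 3.** Part 2 follows by integrating Lemma 5(2).

For part 1, choose $\sigma_0,\sigma$ with $\sigma_0^2I\preceq\Sigma(x)\preceq\sigma^2I$. Lemma 5(1) applies with $\alpha_0=(\sigma_0/\sigma)^d$, so $q\ge c_0\min(r^2,r)$ for some $c_0>0$ independent of $x$. We then argue as in [4]. When the oracle returns vertices, either $r=0$ or $r\ge\operatorname{gap}(f^*(x))$. Hence, for $t\in(0,1]$,

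$$\mathcal E(\hat f)\le t\,\mathbb P(0<r\le t)+\mathbb E[r\mathbf 1_{r>t}]\le Kt^{1+\alpha}+\frac{\Theta}{c_0t}.$$

For $\alpha=0$ this holds with any oracle. Take $t=\min\{1,\Theta^{1/(2+\alpha)}\}$. ∎

**Proof of Theorem 4.** After a linear change of features we may assume $G=I$, so that $\Gamma=M^*M^{*\top}$. Let $B=M-M^*$.

*Step 1: move the noise into feature space.* Put $\zeta=M^{*\top}\Gamma^{-1}\xi$. Then $M^*\zeta=\xi$, and $\zeta\sim\mathcal N(0,\Omega)$ is independent of $x$. By Sylvester's determinant identity,

$$\det(I+\Omega)=\det(I+\Gamma^{-1}\Sigma)=:\Pi.$$

Let $\varphi$ be the standard Gaussian density on $\mathbb R^p$. By Lemma 1(3) and the substitution $z=x+\zeta$,

$$\mathcal E_+(M)=\int\mathbb E_\zeta\big[A(M^*z,\,2Bz-2B\zeta)\,\varphi(z-\zeta)\big]\,dz.$$

*Step 2: symmetrize.* We have $\varphi(z-\zeta)\ge\varphi(z)\,\omega(z,\zeta)$, where

$$\omega(z,\zeta)=\exp\big(-|z^\top\zeta|-|\zeta|^2/2\big).$$

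The weight $\omega$ is even in $\zeta$, and $A$ is nonnegative and convex in its second argument. Averaging over $\pm\zeta$ gives

$$\mathcal E_+(M)\ge\int A_0(z)\,\mathbb E_\zeta[\omega(z,\zeta)]\,\varphi(z)\,dz,\qquad A_0(z):=A(M^*z,2Bz).$$

*Step 3: bound the weight.* Multiplying the law of $\zeta$ by $e^{-|\zeta|^2/2}$ gives $\Pi^{-1/2}$ times a centered Gaussian law with covariance $\Omega(I+\Omega)^{-1}\preceq I$. So, for a standard normal variable $g$,

$$\mathbb E_\zeta\,\omega(z,\zeta)\ge\Pi^{-1/2}\,\mathbb Ee^{-|z||g|}\ge\Pi^{-1/2}\,\frac{\sqrt{2/\pi}}{1+|z|}.$$

The last step is the Mills ratio bound $\int_0^\infty e^{-st-t^2/2}\,dt\ge1/(1+s)$.

*Step 4: use homogeneity.* Since $M^*$ is onto, the cost $M^*z$ has a unique minimizer for all $z$ in a cone of full measure. On this cone $A_0$ is positively homogeneous of degree one. The variables $|x|$ and $x/|x|$ are independent, so

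$$\mathbb E\frac{A_0(x)}{1+|x|}=\frac{\mathbb EA_0(x)}{\mathbb E|x|}\ \mathbb E\frac{|x|}{1+|x|}\ge\mathbb EA_0(x)\,\frac{\mathbb E|x|}{\mathbb E|x|+p}\ge\frac{\mathbb EA_0(x)}{1+\sqrt{p+1}}.$$

Here we used the Cauchy–Schwarz inequality and $\mathbb E|x|\ge p/\sqrt{p+1}$. By Lemma 1(2), $\mathbb EA_0(x)\ge\mathcal E(M)$. Combining the four steps gives $\mathcal E_+(M)\ge\mathcal E(M)/\kappa$. ∎

## Appendix C. Risk Bounds for Autoregression

**Proof of Theorem 5.** Normalize the costs as in Appendix A and whiten the features, so that $\Sigma=I$, $G=I$ and $D=\nu$. The quantities $\kappa$ and $\lambda$ do not change, and

$$Q(B)\ge\lambda\nu\|B\|_F^2.$$

By (5) with $s=1$, we have $\lambda\le2/\sqrt{2\pi}<1$. To see that $\lambda>0$, suppose $v^\top\nabla^2\bar h(\mu)v=0$ for some $\mu$ and some $v\neq0$. The nonnegative measure $\partial_v^2h$ then has zero Gaussian integral, so $h$ is affine along every line parallel to $v$. Thus $h(v)+h(-v)=0$, which contradicts $S$ having nonempty interior. Hence $Q$ is positive definite.

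Let $X_t(B)$ be the excess SPO+ loss of $M^*+B$ at time $t$. Its conditional mean given the past is $q_t(B)=q(M^*x_t,Bx_t)$. The function $L(B)=\frac1n\sum_tX_t(B)$ is convex, and $L(0)=0$. We show that $L$ is positive on the boundary of a small ellipsoid.

*Step 1: the population risk near $M^*$.* By Lemma 1(3),

$$q(\mu,\Delta)=\bar h(\mu+2\Delta)-\bar h(\mu)-2\Delta^\top\nabla\bar h(\mu).$$

So (5) gives $q\le\nu|\Delta|^2$. For a unit vector $v$, centering $v^\top\nabla h$ as in (5) gives

$$|\partial_v^3\bar h(\mu)|=\big|\mathbb E\big[((v^\top\xi)^2-1)\,v^\top\nabla h(\mu+\xi)\big]\big|\le\nu/\sqrt2.$$

By Taylor's theorem, $|q-2\Delta^\top\nabla^2\bar h(\mu)\Delta|\le\nu|\Delta|^3$. Since $\mathbb E|Bx|^4\le3\|B\|_F^4$, we obtain $|\mathcal E_+(M^*+B)-Q(B)|\le3\nu\|B\|_F^3$. Therefore

$$\tfrac12Q(B)\le\mathcal E_+(M^*+B)\le\tfrac32Q(B)\qquad\text{whenever }\|B\|_F\le\lambda/6.\tag{6}$$

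*Step 2: a net and a truncation.* Set

$$\epsilon=C_1\nu\Lambda/n,\qquad C_1=12\cdot32\cdot34,\qquad \|B\|_Q=\sqrt{Q(B)/\epsilon}.$$

Let $\tau=1/2400$. Let $\mathcal N_1$ be a $\tau$-net of the $\|\cdot\|_Q$ unit sphere, contained in that sphere, with at most $4801^{dp}$ points. Put

$$\mathcal N=\mathcal N_1\cup4\mathcal N_1,\qquad s=\log(16|\mathcal N|/\delta)\le12\Lambda,\qquad T=2p+3\log(4n/\delta).$$

If $\|B\|_Q\le4$, then $\|B\|_F^2\le16C_1\Lambda/(\lambda n)$. For a large enough constant in (2), all such $B$ satisfy

$$\|B\|_F\le\lambda/6,\qquad T\|B\|_F^2\le1.$$

Condition (2) also gives $n\ge12/\lambda^2$ and $m\lambda\ge32Ts$.

Let $I_t=\mathbf 1\{|x_t|^2\le T\}$. The chi-squared tail bound $\mathbb P(\chi_p^2>2p+3u)\le e^{-u}$ gives $\mathbb P(I_t=0)\le\delta/(4n)$. So all $I_t$ equal 1, except on an event of probability at most $\delta/4$.

*Step 3: the conditional risks.* This is the only step that uses mixing. Fix $B\in\mathcal N$ and write $Q=Q(B)$. By the Cauchy–Schwarz inequality,

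$$\mathbb E[(1-I_t)q_t]\le\frac{\sqrt3\,\nu\|B\|_F^2}{2\sqrt n}\le\frac Q4.$$

Together with (6), this gives $\mathbb E[I_tq_t]\in[Q/4,\,3Q/2]$. Also, $0\le I_tq_t\le\nu T\|B\|_F^2\le TQ/\lambda$.

The block averages of $I_tq_t$ have the same mean and lie in the same interval. By the multiplicative Chernoff bound, the average of $m$ independent block averages is within a factor 2 of its mean, except with probability $2e^{-m\lambda/(32T)}\le2e^{-s}$. Take a union bound over $\mathcal N$, and then apply Lemma 2 to the odd and to the even blocks. Except with probability $\delta/4+2m\beta(a)$,

$$\frac{Q(B)}8\le\frac1n\sum_tI_tq_t(B)\le3Q(B)\qquad\text{for all }B\in\mathcal N.\tag{7}$$

*Step 4: the noise.* For $B\in\mathcal N$, the variables $Y_t=I_t(X_t-q_t)$ are martingale differences. When $I_t=1$ we have $|Bx_t|\le1$. Hence $|Y_t|\le3\nu$, and by Theorem 1 the conditional variance of $Y_t$ is at most $17\nu I_tq_t$.

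Let $\eta=1/(34\nu)$. Using $e^u\le1+u+u^2$ for $|u|\le1$,

$$\mathbb E\big[e^{\pm\eta Y_t}\mid\text{past}\big]\le\exp(\eta I_tq_t/2).$$

So $\exp\big(\eta\sum_t(\pm Y_t-I_tq_t/2)\big)$ has mean at most 1. By Markov's inequality and a union bound, except with probability $\delta/8$,

$$\Big|\frac1n\sum_tY_t\Big|\le\frac1{2n}\sum_tI_tq_t+\frac{34\nu s}n\le\frac1{2n}\sum_tI_tq_t+\frac\epsilon{32}\qquad\text{for all }B\in\mathcal N.\tag{8}$$

*Step 5: from the net to the sphere.* We use a quantitative form of the convexity argument of [16]. With probability at least $1-\delta-2m\beta(a)$, all $I_t$ equal 1 and both (7) and (8) hold. On this event,

$$\frac{Q(B)}{16}-\frac\epsilon{32}\le L(B)\le\frac92Q(B)+\frac\epsilon{32}\qquad\text{for all }B\in\mathcal N.$$

Thus $L\ge\epsilon/32$ on $\mathcal N_1$, and $L\le73\epsilon$ on $4\mathcal N_1$. The convex hull of $4\mathcal N_1$ contains the ball of radius $4(1-\tau)>2$. Hence $L\le73\epsilon$ on the ball of radius 2.

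Given $\|B\|_Q=1$, choose $B'\in\mathcal N_1$ within distance $\tau$ of $B$, and put $B''=B+(B'-B)/\tau$. Then $\|B''\|_Q\le2$ and $B'=(1-\tau)B+\tau B''$. By convexity,

$$\epsilon/32\le(1-\tau)L(B)+73\tau\epsilon.$$

Since $73\tau<1/32$, we get $L(B)>0$. As $L$ is convex and $L(0)=0$, it is positive outside the open unit ball. So a minimizer exists, and every minimizer $\hat B=\hat M-M^*$ satisfies

$$Q(\hat B)\le\epsilon,\qquad\|\hat B\|_F^2\le\frac{C_1\Lambda}{\lambda n}.\tag{9}$$

*Step 6: the risks.* By (6) and (9), $\mathcal E_+(\hat M)\le3\epsilon/2$. Theorem 4 gives the first term of the minimum in (3). Lemma 1(2) gives $\mathcal E(\hat M)\le\nu\|\hat B\|_F$, and hence the second term.

Finally, let $S$ be a polytope. We use a Gaussian form of the margin argument of [4]. For a pair of vertices $v,v'$, put

$$U=(v'-v)^\top M^*x,\qquad Z=(v'-v)^\top Bx.$$

For some pair with $v$ optimal for $M^*x$ and $v'$ optimal for $(M^*+B)x$, we have $r\le U\le|Z|$. So $r$ is at most the sum, over all pairs, of $|U|\mathbf 1\{|U|\le|Z|\}$.

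Pairs with $U\equiv0$ contribute nothing. For any other pair, let $s_U>0$ be the standard deviation of $U$, and write $Z=tU+Z'$ with $Z'$ independent of $U$.

- If $|t|\ge1/2$, then $\mathbb E|U|\le s_U\le4\,\mathbb EZ^2/s_U$.
- If $|t|<1/2$, then $|U|\le|Z|$ forces $|U|\le2|Z'|$. The density of $U$ is at most $1/s_U$, so the contribution is again at most $4\,\mathbb EZ^2/s_U$.

Since $\mathbb EZ^2\le\nu^2\|B\|_F^2$, it follows that $\mathcal E(M^*+B)\le K_0\|B\|_F^2$ for all $B$, where $K_0$ depends only on $S$, $M^*$ and $\Sigma$. Now apply (9). ∎

**Proof of Proposition 1.** We use the two-point method. Put $\eta=1/(4\sqrt n)$. Since $\theta+\eta\le3/4$, both models are stable. Their spectral densities show that the eigenvalues of the feature covariances $G^\pm$ lie in $[16/49,16]$. Hence both feature densities are at least $c$ on $[-1,1]^2$. The Kullback–Leibler divergence between the two laws of the sample is at most $C+32n\eta^2$, which is bounded.

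Consider the set of features $(u_1,u_2)$ with

$$|u_1|\le1,\qquad\theta|u_1|\le\eta/4,\qquad1/2\le u_2\le1.$$

Its area is 1 if $\theta=0$, and $\eta/2$ if $\theta=1/2$. On it the two conditional means satisfy $\mu^+\ge\eta/4$ and $\mu^-\le-\eta/4$. For any decision $w\in[-1,1]$, the two conditional regrets sum to

$$\mu^+(1+w)+|\mu^-|(1-w)\ge\eta/2.$$

So the two excess risks of any decision rule sum to at least $c\eta$ if $\theta=0$, and to at least $c\eta^2$ if $\theta=1/2$.

Let $\mathcal A$ be the event that the excess risk of the learned rule under $M^+$ is at least half of this bound. On $\mathcal A^c$, its excess risk under $M^-$ is at least half of the bound. The Bretagnolle–Huber inequality gives $\mathbb P^+(\mathcal A)+\mathbb P^-(\mathcal A^c)\ge\frac12e^{-\mathrm{KL}}\ge c$. ∎

## Appendix D. Discussion of the Limitations

The rate $1/n$ is proved for the well-specified Gaussian autoregression of Assumption 2. The constant $\kappa$ can be exponential in $d$, and the burn-in depends on $S$ and on the process through $\lambda$. We claim optimality only in $n$.

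For general mixing processes the bounds still involve $m$. If only a global Rademacher bound is available, Theorems 2 and 3 recover the rates of [1] without improving them.

The results concern the SPO+ estimator. They do not assert that it outperforms least squares in a well-specified model.
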